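\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\X{\mathbf X}\def\G{\mathbf G}\def\C{\mathbf C}\def\I{\mathbf I}
\def\A{\mathbf A}\def\B{\mathbf B}\def\K{\mathbf K}\def\M{\mathbf M}
\def\Z{\mathbf Z}\def\F{\mathbf F}\def\Q{\mathbf Q}\def\V{\mathbf V}
\def\T{\mathbf T}\def\Rot{\mathbf R}\def\Hb{\mathbf H}\def\Pb{\mathbf P}
\def\Om{\boldsymbol\Omega}\def\Del{\boldsymbol\Delta}\def\del{\boldsymbol\delta}
\def\x{\mathbf x}\def\y{\mathbf y}\def\w{\mathbf w}\def\e{\mathbf e}
\def\cb{\mathbf c}\def\ub{\mathbf u}\def\vb{\mathbf v}\def\rb{\mathbf r}
\def\bb{\mathbf b}\def\one{\mathbf 1}\def\zero{\mathbf 0}
\def\E{\mathbb E}\def\R{\mathbb R}
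\def\tr{\mathrm{tr}}\def\diag{\mathrm{diag}}

\title{Unbiased subsampling for several linear regressions at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Volume sampling selects $d$ out of $n$ points in $\R^d$, without seeing their
responses, so that least squares on the selected points is an unbiased
estimator of least squares on all of them. We ask what happens when the same
sample, with the same nonnegative weights, must also be unbiased for a second
regression model. The worst-case number of points then jumps from $d$ to
exactly $d(d+1)$. More generally, it is $kd(d+1)/2$ for $k\ge2$ models, and
$d(d+1)/2$ for one model with two or more responses per point, that is, with a
tensor of order three as its input. At these sample sizes the best possible
ratio of expected loss to optimal loss is exactly $2$, and at all larger sizes
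we determine the excess loss within a factor of $9$.

The cause is a convexity obstruction, which forces every draw of the sample to
reproduce the Gram matrices of the data. It also occurs on generic data: for
almost every input matrix, unbiasedness for all subsets of the features takes
exactly $d(d+1)/2$ responses. Finally, we show that for $d\lesssim s\lesssim
d^2$ the smallest worst-case bias attainable for two models with $s$ responses
is of order $d/s$. This determines how much can be gained by averaging.
\end{abstract}

\section{Introduction}

The phenomenon studied in this paper is already visible with one feature.
Suppose that each of $n$ points has two nonzero attributes $x_i$ and $x_i'$,
scaled so that $\sum_ix_i^2=\sum_ix_i'^2=1$, and a response $y_i$ that is
costly to obtain. We draw random weights $c_i\ge0$, most of them zero, and buy
the responses for which $c_i>0$. One analyst regresses $y$ on $x$ in the
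weighted sample, and another regresses $y$ on $x'$. Their coefficients are
\[
\frac{\sum_ic_ix_iy_i}{g}\quad\text{and}\quad\frac{\sum_ic_ix_i'y_i}{g'},
\qquad\text{where}\quad g=\sum\nolimits_ic_ix_i^2,\quad
g'=\sum\nolimits_ic_ix_i'^2 .
\]
One response is enough for either analyst alone. If we pick the single index
$i$ with probability $x_i^2$, then the first coefficient equals the full-data
coefficient in expectation, whatever the responses are. Can this be arranged
for both analysts together? Apply the first requirement to $y_i=x_i'^2/x_i$
and the second to $y_i=x_i^2/x_i'$. In each case the full-data coefficient is
$1$, so
\[
\E\Big[\frac{g'}{g}\Big]=\E\Big[\frac{g}{g'}\Big]=1,
\qquad\text{and therefore}\qquad
\E\Big[\frac{(g-g')^2}{gg'}\Big]=0 .
\]
Two conditions on expectations have forced the equation $g=g'$ on every draw,
and satisfying it generally takes two points. With $d$ features the forced
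equations are between $d\times d$ matrices. The next four paragraphs describe
the consequences. Throughout, we write
\[
D=\frac{d(d+1)}2 .
\]

\paragraph{From $d$ responses to $d(d+1)$}
Let $\X\in\R^{n\times d}$, let $L(\w)=\|\X\w-\y\|^2$, and let $\w^*$ minimize
$L$. Volume sampling draws a set $S$ of $d$ rows with probability proportional
to $\det(\X_S)^2$. The fit to those rows has mean $\w^*$ and expected loss at
most $(d+1)L(\w^*)$ for every $\y$ \citep{dw18}. The distribution is tailored
to $\X$, whereas a weighted sample is often collected once and then used to
fit several models. We allow any joint distribution of points and nonnegative
weights, and ask how many points make weighted least squares unbiased in each
of $k$ given models with $d$ features. The worst-case answer is
\[
d\quad\text{for }k=1,\qquad\qquad kD\quad\text{for every }k\ge2 .
\]
A quadratic cost does not require unusual data. For almost every $\X$ with
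$n>D$ rows, it arises already for ordinary least squares together with a
suitable, arbitrarily slight reweighting of its loss. For almost every such
$\X$, it also takes exactly $D$ responses to be unbiased for all subsets of
the features.

All our lower bounds concern one weight per point, shared by the models. This
is the situation when a weighted data set is handed to a standard solver. If
each model may use its own weights, then $k$ separate volume samples suffice.

\paragraph{Tensors}
\citet{dw18} close by asking how volume sampling and its expectation formulas
generalize to tensors. A basic case is an $n\times m\times d$ input, in which
selecting a point brings in a slice of $m$ rows and their $m$ responses, as in
cluster sampling. For rules that select and weight whole slices, we show that
unbiasedness costs exactly $D$ points in the worst case, for every $m\ge2$.
The expectation formula for the inverse Gram matrix also needs $\Omega(d^2)$
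points when $m=2$. So the linear sample size of volume sampling is lost as
soon as the slices may have rank two.

\paragraph{The optimal loss}
The matching upper bounds come from a reverse iterative procedure that deletes
points while keeping the Gram matrices fixed. In all of the above worst-case
settings (with $k=1$ for a single tensor), the best factor $\alpha^*(s)$ in a
guarantee $\E[L]\le\alpha^*(s)L(\w^*)$ for unbiased samples of size $s\ge kD$
satisfies
\[
\alpha^*(kD)=2,\qquad\qquad
\alpha^*(s)=1+\Theta\Big(\frac{kd}{s-kD+kd}\Big).
\]
Thus ``$d$ points and factor $d+1$'' is replaced by ``$kD$ points and factor
$2$'', and both numbers are again optimal.

\paragraph{Bias and averaging}
Averaging independent estimators removes their variance but not their bias,
so we also ask how small the bias can be below the threshold. For two models
and $d\lesssim s\lesssim d^2$, the smallest worst-case bias is of order
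$(d/s)\sqrt{L(\w^*)}$. Consequently, averaging reaches loss
$(1+\epsilon)L(\w^*)$ precisely when the individual samples have size at
least of order $\min\{d/\sqrt\epsilon,\,d^2\}$. For one model, size $d$ is
enough for every $\epsilon$.

\paragraph{Related work}
Sampling schemes that make a ratio estimator unbiased go back to
\citet{lahiri}, and the representation of $\w^*$ as a determinant-weighted
average of $d$-point fits is discussed by \citet{bt90}. After \citet{dw18},
rescaled versions of volume sampling gave unbiased estimators with loss factor
$1+\epsilon$ from $O(d\log d+d/\epsilon)$ responses \citep{dwh22} and led to a
minimax theory of experimental design \citep{dcmw19}. \citet{rhee} study the
covariance of unrescaled volume sampling. These works treat one input matrix.
They extend directly to several outputs that share the same features
\citep[see][]{zhang}, but not to general slices. \citet{tang} obtain
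approximate unbiasedness for subsampled tensor least squares.

The closest work on bias is that of \citet{niu}. For one model, they prove a
lower bound of order $d^2/s^2$ on the squared bias of a particular i.i.d.\
scheme. They then show that a correction to the weights reduces it to
$\widetilde O(d^3/s^3)$, conditionally on a likely event. Our bound of order
$d^2/s^2$ holds for all schemes and all weights, so no such correction exists
for two models. We are not aware of an earlier superlinear lower bound on the
sample size that follows from unbiasedness alone.

Our upper bounds build on known ideas. Samples that reproduce prescribed
totals are called balanced in survey sampling \citep{royall}, and the cube
method of \citet{cube} draws them by a martingale in the kernel of the
constraints. Carath\'eodory's theorem yields $O(d^2)$ weighted rows with the
exact Gram matrix, and \citet{mjf} apply this to $(\X,\y)$ to speed up least
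squares solvers. The sufficiency of $kD$ points is a simple combination of
these two ideas. Reducing variance by spreading each rounding step over many
directions is in the spirit of \citet{bansal}. Our upper bound on the bias
uses the sparsification theorem of \citet{chs}, which extends that of
\citet{bss}.

\paragraph{Outline of the paper}
Section~\ref{s:balanced} defines the setting and gives the sampling procedure.
Section~\ref{s:smallest} states the main theorem, treats generic inputs, and
then proves the exact lower bounds. Section~\ref{s:bias} deals with bias,
averaging and the inverse formula. Section~\ref{s:conclusions} lists open
questions.

\section{Reverse iterative balanced sampling}\label{s:balanced}

A \emph{design} consists of slices $\X_1,\dots,\X_n\in\R^{m\times d}$, one for
each point, whose stack $\X\in\R^{nm\times d}$ has rank $d$. Point $i$ has a
hidden response $\y_i\in\R^m$. As before, $\w^*$ minimizes
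$L(\w)=\|\X\w-\y\|^2$. For weights $\cb\in[0,\infty)^n$, let $\C$ be the
diagonal matrix that gives weight $c_i$ to each row of $\X_i$, and put
\[
\G(\cb)=\X^\top\C\X,\qquad
L_\cb(\w)=\sum\nolimits_ic_i\|\X_i\w-\y_i\|^2,\qquad
\w^*(\cb)=\G(\cb)^{-1}\X^\top\C\y .
\]
We write $\G$ for $\G(\one)=\X^\top\X$.

A \emph{sampler of size $s$} is a random vector $\cb$, whose law does not
depend on $\y$, such that almost surely $\cb$ has at most $s$ nonzero entries
and $\G(\cb)$ is nonsingular.\footnote{Allowing pseudoinverses would gain
nothing. Finite bias on the responses $\y=\X\w$ means that the projection onto
the range of $\G(\cb)$ has mean $\I$, so it equals $\I$ almost surely. Also,
$\w^*(\cb)$ is bounded, because it is a convex combination of the finitely
many fits to $d$ independent rows \citep{bt90}. Hence its moments exist.}
Its \emph{bias} $\beta\ge0$ and its \emph{loss factor} $\alpha\ge1$ are the
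smallest numbers such that for all $\y$,
\[
\big\|\X\big(\E[\w^*(\cb)]-\w^*\big)\big\|^2\le\beta^2L(\w^*),
\qquad
\E\big[L(\w^*(\cb))\big]\le\alpha\,L(\w^*).
\]
The sampler is \emph{unbiased} if $\beta=0$. By linearity in $\y$, this is
equivalent to
\begin{equation}\label{e:unbiased}
\E\big[c_i\,\G(\cb)^{-1}\x\big]=\G^{-1}\x
\qquad\text{for every $i$ and every row $\x^\top$ of $\X_i$.}
\end{equation}
Neither $\alpha$ nor $\beta$ is affected by a change of basis in $\R^d$, or by
multiplying $\cb$ by a positive random scalar.

A \emph{family} consists of $k$ designs, also called models, on the same $n$
points. A sampler for the family is one random vector $\cb$ that is a sampler
for each model. Its bias and loss factor are the maxima over the models. The
\emph{direct sum} of the family is the design with $kd$ features whose $i$th
slice is block diagonal, with the $i$th slices of the models as blocks. Since
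losses add over the blocks, a sampler has the same bias and loss factor for
the family as for its direct sum. It is therefore enough to prove upper bounds
for a single design. In this section we discard all points with $\X_i=\zero$,
which only add a constant to $L$.

\subsection{Expectation formulas for balanced samplers}

Call a sampler \emph{balanced} if $\E[\cb]=\one$ and $\G(\cb)=\G$ almost
surely.

\begin{proposition}\label{p:two}
A balanced sampler is unbiased, and for every $\y$,
\[
\E\big[L(\w^*(\cb))\big]+\E\big[L_\cb(\w^*(\cb))\big]=2\,L(\w^*).
\]
In particular, its loss factor is at most $2$.
\end{proposition}
\begin{proof}
Condition \eqref{e:unbiased} is immediate. The quadratic functions $L$ and
$L_\cb$ have the same Hessian, so
\[
L(\w^*(\cb))-L(\w^*)=\|\X(\w^*(\cb)-\w^*)\|^2=L_\cb(\w^*)-L_\cb(\w^*(\cb)).
\]
Take expectations and use $\E[L_\cb(\w^*)]=L(\w^*)$.
\end{proof}

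Let $\rho$ be the dimension of the span of the matrices $\X_i^\top\X_i$. Then
$\rho\le D$, and $\rho\le kD$ for a direct sum of $k$ models with $d$ features
each.

\begin{theorem}\label{t:upper}
For every design with $d$ features and every $s\ge\rho$, there is a balanced
sampler of size $s$. For $s>\rho$ it can be chosen with loss factor at most
$1+8d/(s-\rho)$.
\end{theorem}

\subsection{The sampling procedure (proof of Theorem \ref{t:upper})}

As in reverse iterative volume sampling, we start with all points and delete
them so that the least squares solution is a martingale. We need directions
along which a step deletes many points, whichever sign the step takes.

\begin{lemma}\label{l:cube}
Every subspace of $\R^N$ of dimension $h\ge1$ contains a vector in $[-1,1]^N$
with at least $(h-1)/2$ entries equal to $1$ and at least $(h-1)/2$ entries
equal to $-1$.
\end{lemma}
\begin{proof}
The subspace meets the cube in a centrally symmetric polytope of dimension
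$h$. Call a vertex positive if at least $(h-1)/2$ of its entries equal $1$,
and negative if at least $(h-1)/2$ equal $-1$. Along any edge, at least $h-1$
coordinates are fixed at values in $\{-1,1\}$. Hence its endpoints are both
positive or both negative. By symmetry there is a positive vertex $\vb$, and
$-\vb$ is negative. On a path of edges from $\vb$ to $-\vb$, take the first
negative vertex. Either it is $\vb$, or its predecessor is not negative. In
both cases it is also positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Assume $\G=\I$ and let $l_i=\|\X_i\|_F^2>0$. We start at $\cb=\one$ and
maintain $\G(\cb)=\I$. Let $S$ be the current support and let
$\kappa=|S|-\rho$. The space
\[
\mathcal V=\Big\{\del\in\R^S:\ \sum\nolimits_{i\in S}c_i\delta_i\,\X_i^\top\X_i=\zero\Big\}
\]
has dimension at least $\kappa$. \emph{Moving by} $\del\in\mathcal V$ means
replacing each $c_i$ by $c_i(1+\delta_i)$, which preserves $\G(\cb)$. Equip
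$\R^S$ with the inner product
$\langle\del,\del'\rangle=\sum_ic_il_i\delta_i\delta_i'$. While $|S|>s$,
perform one of the following steps.
\begin{itemize}
\item \emph{Batch step} (if $\kappa\ge2$). Let $q=\lceil\kappa/2\rceil$. For
$a=1,\dots,q$, obtain $\del^a$ by applying Lemma~\ref{l:cube} to the
orthogonal complement of $\del^1,\dots,\del^{a-1}$ in $\mathcal V$. Move by
one of the $2q$ vectors $\pm\del^a$, chosen uniformly. Each complement has
dimension at least $\lfloor\kappa/2\rfloor+1$, so every outcome deletes at
least $(\kappa-1)/4>0$ points.
\item \emph{Single step} (if $\kappa=1$). Take a nonzero $\del\in\mathcal V$.
Taking traces gives $\sum_ic_il_i\delta_i=0$, so $a=\max_i\delta_i$ and
$b=-\min_i\delta_i$ are positive. Move by $\del/b$ with probability
$b/(a+b)$, and by $-\del/a$ otherwise. Each outcome deletes a point.
\end{itemize}
Both steps keep the weights nonnegative and have mean zero. The procedure
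stops within $n$ steps, so it defines a balanced sampler of size $s$.

Now let $s>\rho$. Then only batch steps occur. Index them by $t$, and let
$\cb_t,\kappa_t,q_t$ be the values at the start of step $t$. In every
executed step, $\kappa_t-1\ge s-\rho$ and
$\kappa_{t+1}-1\le\frac34(\kappa_t-1)$. On every run, therefore,
\begin{equation}\label{e:geometric}
\sum_t\frac1{q_t}\le\sum_t\frac2{\kappa_t-1}\le\frac8{s-\rho}.
\end{equation}
With $\rb_i=\y_i-\X_i\w^*$, we have $\w^*(\cb)-\w^*=\sum_ic_i\X_i^\top\rb_i$
throughout, so this vector is a martingale that starts at zero. The vectors
$\del^a$ of one step are orthogonal, and
$\langle\del^a,\del^a\rangle\le\sum_ic_il_i=d$. Apply Bessel's inequality to
each of the $d$ coordinates of $(\X_i^\top\rb_i/l_i)_{i\in S}$ and add the
results. This bounds the conditional second moment of the increment:
\[
\frac1q\sum_{a=1}^q\Big\|\sum_{i\in S}c_i\delta^a_i\,\X_i^\top\rb_i\Big\|^2
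\le\frac dq\sum_{i\in S}c_i\frac{\|\X_i^\top\rb_i\|^2}{l_i}
\le\frac dq\,L_\cb(\w^*).
\]
Let $\cb$ now denote the final weights. Since $L_{\cb_t}(\w^*)$ is the
conditional expectation of $L_\cb(\w^*)$ at the start of step $t$,
\eqref{e:geometric} gives
\[
\E\|\w^*(\cb)-\w^*\|^2\le\E\sum_t\frac d{q_t}L_{\cb_t}(\w^*)
=\E\Big[L_\cb(\w^*)\sum_t\frac d{q_t}\Big]\le\frac{8d}{s-\rho}\,L(\w^*).
\]
The left side equals $\E[L(\w^*(\cb))]-L(\w^*)$.
\end{proof}

The single step is valid for every $\kappa\ge1$. Using it alone gives size
$\rho$ and factor $2$ with at most $n$ null vector computations. We make no
running time claim for the batch step.

\section{Several regressions with the smallest number of responses}
\label{s:smallest}

For $k=m=1$, volume sampling is unbiased with $d$ points, far fewer than
balance requires in general. Our main result is that for all other $k$ and
$m$, balanced sampling is optimal in the worst case.

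\begin{theorem}\label{t:main}
Let $k,m,d\ge1$ with $km\ge2$, and consider families of $k$ designs with
$m\times d$ slices.
\begin{enumerate}
\item Every family has an unbiased sampler of size $kD$, and some family has
none of smaller size.
\item For $s\ge kD$, let $\alpha^*(s)$ be the supremum over families of the
infimum of the loss factors of unbiased samplers of size $s$. Then
\[
1+\sigma\ \le\ \alpha^*(s)\ \le\ 1+\min\{1,\,9\sigma\},
\qquad\text{where}\quad\sigma=\frac{kd}{s-kD+kd}.
\]
In particular, $\alpha^*(kD)=2$.
\end{enumerate}
\end{theorem}

The denominator of $\sigma$ has a simple meaning. On the hardest inputs,
$k(D-d)$ points are spent on unbiasedness, and only the remaining points
reduce the variance. We first exhibit the obstruction on generic inputs, and
then prove the theorem in Section~\ref{s:proof}.

\subsection{Lower bounds for generic inputs}

Our main tool is obtained by using rescaled columns of $\X$ as responses.

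\begin{lemma}\label{l:trace}
Let $\Z$ be a diagonal matrix whose diagonal entries lie in an interval of
length $2\zeta$, and let $\Phi(\cb)=\tr(\G(\cb)^{-1}\X^\top\C\Z\X)$. Every
sampler with bias at most $\beta$ satisfies
\[
\big|\E[\Phi(\cb)]-\Phi(\one)\big|\le\beta\zeta d .
\]
\end{lemma}
\begin{proof}
A change of basis preserves $\Phi$, so assume $\G=\I$. The $a$th diagonal
entry of $\G(\cb)^{-1}\X^\top\C\Z\X$ is the $a$th coordinate of $\w^*(\cb)$
for the response $\y=\Z\X\e_a$. If $z_0$ is the midpoint of the interval, then
this response has $L(\w^*)\le L(z_0\e_a)\le\zeta^2$. Hence the mean of each
diagonal entry is within $\beta\zeta$ of its value at $\cb=\one$.
\end{proof}

In the rest of this subsection $m=1$, and $\x_i^\top$ is the $i$th row of
$\X$. We use the fact that the $D$ vectors $\e_a$ and $\e_a+\e_b$ ($a<b$)
have outer products that form a basis of the symmetric matrices. Our first
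pair of models has the same features and differs only in how the loss weights
the points.

\begin{theorem}\label{t:weightings}
Let $\Om=\diag(\omega_1,\dots,\omega_n)$ be positive definite with
$\X^\top\Om\X=\X^\top\X$. Every sampler that is unbiased for both $\X$ and
$\Om^{1/2}\X$ satisfies
\[
\sum\nolimits_ic_i(\omega_i-1)\,\x_i\x_i^\top=\zero\qquad\text{almost surely.}
\]
If $n>D$, then for almost every $\X\in\R^{n\times d}$ there are such matrices
$\Om$, arbitrarily close to $\I$, for which every such sampler has size at
least $D+1$.
\end{theorem}
\begin{proof}
Let $\G'(\cb)=\X^\top\C\Om\X$ be the Gram matrix of the second model, and let
$\mu_1,\dots,\mu_d>0$ be the eigenvalues of $\G(\cb)^{-1}\G'(\cb)$. Define
\begin{equation}\label{e:psi}
\Psi(\cb)=\tr\big(\G(\cb)^{-1}\G'(\cb)\big)+\tr\big(\G'(\cb)^{-1}\G(\cb)\big)-2d
=\sum_{a=1}^d\frac{(\mu_a-1)^2}{\mu_a}.
\end{equation}
Apply Lemma~\ref{l:trace} to the first model with $\Z=\Om$ and to the second
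with $\Z=\Om^{-1}$. This gives $\E[\Psi(\cb)]=\Psi(\one)=0$. Thus
$\G'(\cb)=\G(\cb)$ almost surely, which is the first claim.

For almost every $\X$, any $D$ of the matrices $\x_i\x_i^\top$ are linearly
independent, because the relevant determinants are nonzero polynomials in
$\X$. Then any $D+1$ of them satisfy a linear relation with no zero
coefficient. A generic combination of these relations is a relation
$\sum_iv_i\x_i\x_i^\top=\zero$ with all $v_i\ne0$. Take
$\omega_i=1+\epsilon v_i$ for small $\epsilon>0$. By the first claim,
$(c_iv_i)_i$ is a nonzero relation, so it has at least $D+1$ nonzero entries.
\end{proof}

Next, suppose that the features will be chosen after the sample is drawn. In
this case we can describe all unbiased samplers.

\begin{theorem}\label{t:subsets}
Let $n\ge D$. For almost every $\X\in\R^{n\times d}$, the following are
equivalent for a sampler $\cb$:
\begin{enumerate}
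\item it is unbiased for every model formed by one or two columns of $\X$;
\item it is unbiased for every model formed by a nonempty set of columns of
$\X$;
\item after multiplication by a positive random scalar, it is balanced for
$\X$.
\end{enumerate}
The smallest size of such a sampler is exactly $D$.
\end{theorem}
\begin{proof}
A balanced sampler for $\X$ is balanced for every set of columns, so
$3\Rightarrow2\Rightarrow1$. Assume 1, and scale the columns to unit length.
For almost every $\X$, all numbers $x_{ia}$ and $x_{ia}+x_{ib}$ are then
nonzero.

Let $g_a=\G(\cb)_{aa}$. Condition \eqref{e:unbiased} for column $a$ reads
$\E[c_i/g_a]=1$. Multiplying by $x_{ib}^2$ and summing over $i$ gives
$\E[g_b/g_a]=1$ for all $a,b$. As in the introduction, all $g_a$ coincide
almost surely. Divide $\cb$ by their common value. Now $\G(\cb)$ has unit
diagonal and $\E[\cb]=\one$.

Fix $a\ne b$ and let $\theta=\G(\cb)_{ab}\in(-1,1)$, so that
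$\E[\theta]=\G_{ab}$. The sampled Gram matrix of columns $a,b$ has the
eigenvector $(1,1)^\top$ with eigenvalue $1+\theta$. Taking the inner product
of \eqref{e:unbiased} with this vector and cancelling $x_{ia}+x_{ib}$, we get
$\E[c_i/(1+\theta)]=1/(1+\G_{ab})$. Multiplying by $x_{ia}^2$ and summing over
$i$ gives
\[
\E\Big[\frac1{1+\theta}\Big]=\frac1{1+\E[\theta]} .
\]
By strict convexity, $\theta=\G_{ab}$ almost surely. This proves 3.

Size $D$ is attained by Theorem~\ref{t:upper}. For the lower bound, fix $D-1$
rows and take the determinant of their outer products together with $\G$, in
the space of symmetric matrices. This is a polynomial in $\X$. It is nonzero
when these rows and one more are the vectors $\e_a$, $\e_a+\e_b$ and all other
rows vanish. So for almost every $\X$, no $D-1$ rows can reproduce $\G$.
\end{proof}

\subsection{Inputs that force balance (proof of Theorem \ref{t:main})}
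\label{s:proof}

Theorem~\ref{t:weightings} forces two Gram matrices to be equal, but leaves
their common value free. To reach the exact threshold we must fix that value
too. We do this by linking the models in a cycle through a rotation.

Split $\R^d$ into $\lfloor d/2\rfloor$ orthogonal planes and, if $d$ is odd,
one line. We call these subspaces \emph{blocks}. Let $\Rot$ rotate the planes
by distinct angles in $(0,\pi/k)$ and fix the line. Let $\ub_1,\dots,\ub_N$
satisfy $\sum_a\ub_a\ub_a^\top=\I$, and suppose that each $\ub_a$ has a
nonzero component in every block. Fix $0<\eta\le1/(2kd)$.

The points are the pairs $(j,a)$, with $j$ taken modulo $k$ and
$a\in\{1..N\}$. Point $(j,a)$ contributes
\[
\text{the \emph{heavy} row }\ \ub_a^\top\ \text{ to model }j,\qquad
\text{the \emph{light} row }\ \sqrt\eta\,(\Rot\ub_a)^\top\ \text{ to model }j+1 .
\]
All its other rows are zero. For $k\ge2$ this needs only $m=1$. For $k=1$ both
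rows belong to the same model, which needs $m=2$. The Gram matrix of model $j$
is
\[
\G_j(\cb)=\K_j+\eta\,\Rot\K_{j-1}\Rot^\top,\qquad\text{where}\quad
\K_j=\sum\nolimits_ac_{ja}\ub_a\ub_a^\top .
\]
In particular, $\G_j(\one)=(1+\eta)\I$.

\begin{lemma}\label{l:rigid}
For every unbiased sampler of this family there is a random $\gamma>0$ such
that $\K_1=\dots=\K_k=\gamma\I$ almost surely.
\end{lemma}
\begin{proof}
Let $\Hb_j=\eta\,\G_j(\cb)^{-1/2}\Rot\K_{j-1}\Rot^\top\G_j(\cb)^{-1/2}$, so
that $\I-\Hb_j=\G_j(\cb)^{-1/2}\K_j\G_j(\cb)^{-1/2}$. Let
$h_1,\dots,h_{kd}\in[0,1]$ be the eigenvalues of all the $\Hb_j$. Their sum
$\Lambda(\cb)$ is the total leverage of the light rows.
Lemma~\ref{l:trace}, applied in each model with $\Z$ the indicator of the
light rows, gives
\begin{equation}\label{e:light}
\E[\Lambda(\cb)]=\Lambda(\one)=\frac{kd\,\eta}{1+\eta}<\frac12 .
\end{equation}

We claim that $\Lambda(\cb)\ge\Lambda(\one)$ always. If some $h_r\ge1/2$, the
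inequality is strict. Otherwise every $\K_j$ is nonsingular, so all $h_r$ lie
in $(0,1/2)$. The determinants then cancel around the cycle:
\[
\prod_{r=1}^{kd}\frac{h_r}{1-h_r}
=\prod_{j=1}^k\frac{\eta^d\det\K_{j-1}}{\det\K_j}=\eta^{kd}.
\]
The function $\log\frac h{1-h}$ is increasing and strictly concave on
$(0,1/2)$. By Jensen's inequality, the mean of the $h_r$ is at least
$\eta/(1+\eta)$, with equality only if every $h_r$ has this value. This proves
the claim. By \eqref{e:light}, equality holds almost surely. Thus
$\Hb_j=\frac\eta{1+\eta}\I$, which means that
\[
\K_j=\Rot\K_{j-1}\Rot^\top\succ\zero\qquad\text{for all }j .
\]

Going once around the cycle shows that $\K_1$ commutes with $\Rot^k$. The
blocks are the eigenspaces of $\Rot^k+\Rot^{-k}$, so $\K_1$ preserves them.
Within a plane, the eigenspaces of the symmetric matrix $\K_1$ are invariant
under a rotation by an angle in $(0,\pi)$. Hence $\K_1$ acts on each block $b$
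as a scalar $\gamma_b>0$. It therefore commutes with $\Rot$, so all $\K_j$ are
equal and $\G_j(\cb)=(1+\eta)\K_1$.

Now apply \eqref{e:unbiased} to the heavy row of point $(1,a)$. Since $\ub_a$
has a nonzero component in block $b$, we get $\E[c_{1a}/\gamma_b]=1$. Take a
unit vector $\vb$ in another block $b'$, multiply by $(\vb^\top\ub_a)^2$, and
sum over $a$. This gives $\E[\gamma_{b'}/\gamma_b]=1$. The same holds with $b$
and $b'$ exchanged, so $\gamma_b=\gamma_{b'}$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
For the upper bounds, apply Proposition~\ref{p:two} and Theorem~\ref{t:upper}
to the direct sum, which has $kd$ features and $\rho\le kD$. The resulting
sampler is unbiased and has $\alpha-1\le1$. If $s-kD\le8kd$, then
$1\le9\sigma$. Otherwise $\alpha-1\le8kd/(s-kD)\le9\sigma$.

For the lower bounds, start with the $d$ \emph{long} vectors $\e_a$ and the
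$D-d$ \emph{short} vectors $\epsilon(\e_a+\e_b)$, $a<b$. Multiply them by the
inverse square root of the sum of their outer products. Then apply a generic
rotation, so that each has a nonzero component in every block. Their outer
products still form a basis of the symmetric matrices, and they now sum to
$\I$. The lengths of the resulting long vectors $\ub_1,\dots,\ub_d$ tend to
$1$ as $\epsilon\to0$. Replace each long vector $\ub_a$ by $\nu$ copies of
$\ub_a/\sqrt\nu$, and build the above family from this list.

Take an unbiased sampler of size $s$, and rescale it so that $\gamma=1$ in
Lemma~\ref{l:rigid}. By linear independence, $\K_j=\I$ forces weight $1$ on
every short vector. It also forces the weights $c_{ja1},\dots,c_{ja\nu}$ of
the copies of $\ub_a$ to sum to $\nu$. Let $s_{ja}\ge1$ be the number of these
weights that are nonzero. Then
\begin{equation}\label{e:count}
k(D-d)+\sum_{j=1}^k\sum_{a=1}^ds_{ja}\le s .
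\end{equation}
In particular $s\ge kD$, which proves part 1.

For part 2, let $\xi_{jae}$ be independent uniform signs. In model $j$, give
the response $\xi_{jae}/\sqrt\nu$ to the heavy row of the $e$th copy of
$\ub_a$, and the response $0$ to all other rows. The loss $L_j$ of this model
has minimum at most $L_j(\zero)=d$. Since $\G_j(\cb)=(1+\eta)\I$,
\[
L_j(\w_j^*(\cb))-L_j(\w_j^*)
=\frac1{1+\eta}\Big\|\sum_{a,e}\frac{c_{jae}-1}{\nu}\,\xi_{jae}\ub_a\Big\|^2 .
\]
By Cauchy--Schwarz, $\sum_e(c_{jae}-1)^2/\nu^2\ge1/s_{ja}-1/\nu$. By
\eqref{e:count} and convexity, $\sum_{j,a}1/s_{ja}\ge kd\,\sigma$. Sum over
the models and average over the signs and the sampler. If the loss factor is
$\alpha$, we obtain
\[
(\alpha-1)\,kd\ \ge\ \frac{\min_{a\le d}\|\ub_a\|^2}{1+\eta}\;kd\,
\Big(\sigma-\frac1\nu\Big).
\]
Letting $\epsilon,\eta\to0$ and $\nu\to\infty$ gives $\alpha^*(s)\ge1+\sigma$.
\end{proof}

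\section{Bias and averaging below the threshold}\label{s:bias}

The lower bounds so far would be of little consequence if much smaller samples
could have negligible bias. The next theorem rules this out and identifies the
correct rate.

\begin{theorem}\label{t:bias}
There is an absolute constant $C_0$ such that the following hold.
\begin{enumerate}
\item For $s\ge C_0d$, every design with $d$ features, and any $m$, has a
sampler of size $s$ with bias at most $C_0d/s$ and loss factor at most $3$.
\item For $d\le s\le d^2/24$, there are a matrix $\X$ with $d$ columns and a
diagonal matrix $\Om$ with diagonal entries in $\{\frac12,\frac32\}$ such that
every sampler of size $s$ for the two models $\X$ and $\Om^{1/2}\X$ has bias
at least $d/(17500\,s)$.
\end{enumerate}
\end{theorem}

By taking direct sums, part 1 applies to two models and part 2 applies to one
design with $m=2$, in both cases with $2d$ features in total.

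\begin{corollary}\label{c:average}
Let $0<\epsilon<1$. Consider the smallest $s$ such that every pair of models
with $m=1$ and $d$ features has a sampler of size $s$ for which the average of
sufficiently many independent fits has expected loss at most
$(1+\epsilon)L(\w^*)$, in both models and for all $\y$. Then
$s=\Theta(\min\{d/\sqrt\epsilon,\,d^2\})$.
\end{corollary}
\begin{proof}
The average of $T$ independent fits has expected loss at most
$(1+\beta^2+(\alpha-1)/T)\,L(\w^*)$. So the upper bound follows from part 1 of
Theorem~\ref{t:bias} and from Theorem~\ref{t:main}. Conversely, Jensen's
inequality shows that $\beta^2\le\epsilon$ is necessary. Since always
$s\ge d$, part 2 of Theorem~\ref{t:bias} gives
$s\ge\min\{d/(17500\sqrt\epsilon),\,d^2/24\}$.
\end{proof}

\subsection{Lower bound}

We prove a constant gap for one block of dimension $p$, and then use many
blocks. For $p\ge3$, a \emph{block} consists of two groups of points in
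$\R^p$:
\[
\text{group A:}\quad\e_a+\e_b\ \ (a<b),\qquad\qquad
\text{group B:}\quad\one\ \text{ and }\ \sqrt{p-2}\,\e_a\ \ (1\le a\le p).
\]
Let $\A(\cb)$ and $\B(\cb)$ be the weighted Gram matrices of the groups. Both
equal $(p-2)\I+\one\one^\top$ when all weights are $1$. Whenever
$\G(\cb)=\A(\cb)+\B(\cb)$ is nonsingular, put
\[
\Del(\cb)=\G(\cb)^{-1/2}\big(\A(\cb)-\B(\cb)\big)\G(\cb)^{-1/2}.
\]
The eigenvalues of $\Del(\cb)$ lie in $[-1,1]$.

\begin{lemma}\label{l:gap}
If at most half of the points of group A have nonzero weight, then
$\|\Del(\cb)\|_F\ge1/5$.
\end{lemma}
\begin{proof}
Let $c_{ab}=c_{ba}$ be the weight of $\e_a+\e_b$, let $c_0$ be the weight of
$\one$, and let $g_a=\sum_{b\ne a}c_{ab}$. We may assume that $\Del(\cb)$ has
spectral norm at most $1/5$, since otherwise we are done. Then
\[
\G(\cb)\preceq\tfrac52\,\A(\cb)\preceq5\,\diag(g_1,\dots,g_p),
\]
and in particular all $g_a>0$. The matrix $\M=\A(\cb)-\B(\cb)$ has
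off-diagonal entries $c_{ab}-c_0$. For $\Pb\succeq\Q\succeq\zero$ we have
$\tr(\Pb\M\Pb\M)\ge\tr(\Q\M\Pb\M)\ge\tr(\Q\M\Q\M)$. Using this and then
Cauchy--Schwarz,
\[
\|\Del(\cb)\|_F^2=\tr\big(\G(\cb)^{-1}\M\,\G(\cb)^{-1}\M\big)
\ge\frac1{25}\sum_{a\ne b}\frac{(c_{ab}-c_0)^2}{g_ag_b}
\ge\frac1{25}\bigg(\frac{\sum_{a\ne b}|c_{ab}-c_0|}{\sum_ag_a}\bigg)^{\!2}.
\]
By assumption, zero is a median of the numbers $c_{ab}$. Hence
$\sum_{a\ne b}|c_{ab}-c_0|\ge\sum_{a\ne b}c_{ab}=\sum_ag_a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bias}, part 2]
Let $p=\lceil24s/d\rceil$, so that $24\le p\le\min\{d,\,25s/d\}$. Place
$\lfloor d/p\rfloor\ge d/(2p)$ blocks on disjoint sets of coordinates. For each
remaining coordinate, add its unit vector once to group A and once to group B.
Let $\X$ have all these points as rows, and let $\Om$ equal $3/2$ on group A
and $1/2$ on group B. Then $\X^\top\Om\X=\X^\top\X$. Define $\Del(\cb)$ as
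above for the whole matrix. It is block diagonal.

A block that violates the hypothesis of Lemma~\ref{l:gap} contains more than
$p(p-1)/4\ge p^2/6$ sampled points. There are at most $6s/p^2\le d/(4p)$ such
blocks. So the lemma applies to at least $d/(4p)$ blocks, and on every draw
\[
\|\Del(\cb)\|_F^2\ge\frac d{100\,p}.
\]
If $z_1,\dots,z_d$ are the eigenvalues of $\Del(\cb)$, then $\mu_a=1+z_a/2$ in
\eqref{e:psi}. Hence $\Psi(\cb)\ge\|\Del(\cb)\|_F^2/6$. On the other hand,
apply Lemma~\ref{l:trace} to the first model with $\Z=\Om$, $\zeta=1/2$, and
to the second with $\Z=\Om^{-1}$, $\zeta=2/3$. This gives
$\E[\Psi(\cb)]\le\frac76\beta d$. Therefore
$\beta\ge1/(700\,p)\ge d/(17500\,s)$.
\end{proof}

\subsection{Upper bound}

We use the following result \citep[Theorem 3 of the arXiv version]{chs}. There
is an absolute constant $C_1$ such that for any positive semidefinite
$q\times q$ matrices $\M_1,\dots,\M_n$ with sum $\M$, and any
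$\epsilon\in(0,1)$, some $\cb'\ge\zero$ with at most $C_1q/\epsilon^2$ nonzero
entries satisfies
\begin{equation}\label{e:sparse}
\M\preceq\sum\nolimits_ic_i'\M_i\preceq(1+\epsilon)\M .
\end{equation}
A separation argument turns this error of order $\epsilon$ into a bias of
order $\epsilon^2$.

\begin{proof}[Proof of Theorem \ref{t:bias}, part 1]
Let $C_0=80C_1$ and $\epsilon^2=5C_1d/s$, so that $\epsilon\le1/4$. Assume
$\G=\I$. Let $\mathcal C$ be the set of weight vectors with at most $s$
nonzero entries and $\G(\cb)\succeq\I/(1+\epsilon)$. It is nonempty by
\eqref{e:sparse}. Put $\F(\cb)=\G(\cb)^{-1}\X^\top\C-\X^\top$. Since
$\F(\cb)\X=\zero$, we have $\w^*(\cb)-\w^*=\F(\cb)\rb$ for $\rb=\y-\X\w^*$.
Below, $\|\cdot\|$ and $\|\cdot\|_*$ denote the spectral and nuclear norms of
a matrix.

It suffices to find a distribution on $\mathcal C$ with
\begin{equation}\label{e:target}
\|\E[\F(\cb)]\|<2\epsilon^2\qquad\text{and}\qquad
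\E[c_i]<1+2\epsilon\ \text{ for all }i .
\end{equation}
Indeed, its bias is at most $2\epsilon^2\le C_0d/s$. Also
$\|\F(\cb)\rb\|^2=\|\G(\cb)^{-1}\X^\top\C\rb\|^2\le(1+\epsilon)\,\rb^\top\C\rb$,
so its loss factor is at most $1+(1+\epsilon)(1+2\epsilon)<3$.

Suppose that there is no such distribution. Then the convex hull of the pairs
$(\F(\cb),\cb)$, $\cb\in\mathcal C$, can be separated from the open convex set
described by \eqref{e:target}. That is, there are a matrix $\Q$ and a vector
$\bb\ge\zero$, not both zero, with
\begin{equation}\label{e:separate}
\tr(\F(\cb)\Q)+\bb^\top\cb\ \ge\ 2\epsilon^2\|\Q\|_*+(1+2\epsilon)\,\bb^\top\one
\qquad\text{for all }\cb\in\mathcal C .
\end{equation}
Write $(\I-\X\X^\top)\Q=\V\T$, where $\V$ has at most $d$ orthonormal columns,
$\X^\top\V=\zero$ and $\|\T\|_*\le\|\Q\|_*$. Let $\V_i$ be the slice of $\V$
for point $i$ and let $\tau_i=\tr(\X_i^\top\V_i\T)$, so that $\sum_i\tau_i=0$.
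Apply \eqref{e:sparse} to the block diagonal matrices
\[
\M_i=\diag\Big((\X_i,\V_i)^\top(\X_i,\V_i),\ \max\{\tau_i,0\},\
\max\{-\tau_i,0\},\ b_i\Big),
\]
whose order is at most $2d+3\le5d$. The resulting $\cb'$ has at most $s$
nonzero entries. Set $c_i=c_i'/(1+\epsilon)$ if $\tau_i>0$, and $c_i=c_i'$
otherwise. Then $\sum_ic_i\tau_i\le0$ and
$\bb^\top\cb\le(1+\epsilon)\,\bb^\top\one$. Moreover, the eigenvalues of
$(\X,\V)^\top\C(\X,\V)$ lie between $1/(1+\epsilon)$ and $1+\epsilon$. Hence
$\cb\in\mathcal C$, $\|\G(\cb)^{-1}-\I\|\le\epsilon$ and
$\|\X^\top\C\V\|\le\epsilon$. It follows that
\[
\tr(\F(\cb)\Q)=\sum\nolimits_ic_i\tau_i
+\tr\big((\G(\cb)^{-1}-\I)\,\X^\top\C\V\,\T\big)\le\epsilon^2\|\Q\|_* ,
\]
which contradicts \eqref{e:separate}.
\end{proof}

\subsection{The inverse formula}

A second identity of \citet{dw18} states that for a matrix in general
position, the expected inverse Gram matrix of a volume sample is a multiple of
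$\G^{-1}$. Our block shows that an identity of this kind for tensors also needs
quadratically many points in the worst case.

\begin{proposition}\label{p:inverse}
Let $d=3p$ with $p\ge3$. There is a design with $m=2$ and more than $d^2/18$
points such that every sampler with $\E[\G(\cb)^{-1}]=\lambda\G^{-1}$, for some
finite $\lambda$, almost surely selects all the points.
\end{proposition}
\begin{proof}
Take one block, which has $p(p+1)/2+1$ points. Give a point $\x$ of group A the
rows $(\x^\top,\zero,\zero)$ and $(\zero,\zero,\x^\top)$. Give a point of group
B the rows $(\zero,\x^\top,\zero)$ and $(\zero,\zero,\x^\top)$. Writing $\A,\B$
for $\A(\cb),\B(\cb)$, the sampled Gram matrix is $\diag(\A,\B,\A+\B)$. Since
$\A(\one)=\B(\one)$, the assumption implies
\[
\E\big[\A^{-1}+\B^{-1}-4(\A+\B)^{-1}\big]=\zero .
\]
After multiplication by $(\A+\B)^{1/2}$ on both sides, the matrix in brackets
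has the eigenvalues $4z^2/(1-z^2)$, where $z\in(-1,1)$ ranges over the
eigenvalues of the matrix $\Del(\cb)$ of the block. So it is positive
semidefinite, and it vanishes only if $\A=\B$. Thus $\A=\B$ almost surely.
Comparing the off-diagonal entries, and then the diagonal ones, shows that all
weights are equal. They are positive because $\A$ is nonsingular.
\end{proof}

\section{Conclusions}\label{s:conclusions}

Volume sampling achieves unbiasedness without reproducing the Gram matrix of
the data. We showed that in the worst case this is possible only for one model
with one response per point. With a second model or a second response,
unbiasedness can force exact balance, and balanced sampling then has the
optimal sample size and, at that size, the optimal loss factor.

Several questions remain. We do not know the exact value of $\alpha^*(s)$ for
$s>kD$, nor how the bias for two models falls to zero between $s=d^2/24$ and
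$s=d(d+1)$. The sampler in part 1 of Theorem~\ref{t:bias} comes from a
separation argument, and an efficient version would be useful. Finally, it
would be interesting to characterize the pairs of designs that still admit an
unbiased sampler of size $O(d)$.

\begin{thebibliography}{99}
\small
\bibitem[Bansal(2019)]{bansal}
N.~Bansal. On a generalization of iterated and randomized rounding. In
\emph{STOC}, 2019.

\bibitem[Batson et~al.(2012)]{bss}
J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers.
\emph{SIAM Journal on Computing}, 41(6), 2012.

\bibitem[Ben-Tal and Teboulle(1990)]{bt90}
A.~Ben-Tal and M.~Teboulle. A geometric property of the least squares solution
of linear equations. \emph{Linear Algebra and its Applications}, 139, 1990.

\bibitem[de~Carli~Silva et~al.(2016)]{chs}
M.~K. de~Carli~Silva, N.~J.~A. Harvey, and C.~M. Sato. Sparse sums of positive
semidefinite matrices. \emph{ACM Transactions on Algorithms}, 12(1), 2016.
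arXiv:1107.0088.

\bibitem[Derezi\'nski and Warmuth(2018)]{dw18}
M.~Derezi\'nski and M.~K. Warmuth. Reverse iterative volume sampling for
linear regression. \emph{Journal of Machine Learning Research}, 19, 2018.
arXiv:1806.01969.

\bibitem[Derezi\'nski et~al.(2019)]{dcmw19}
M.~Derezi\'nski, K.~L. Clarkson, M.~W. Mahoney, and M.~K. Warmuth. Minimax
experimental design: Bridging the gap between statistical and worst-case
approaches to least squares regression. In \emph{COLT}, 2019.

\bibitem[Derezi\'nski et~al.(2022)]{dwh22}
M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu. Unbiased estimators for random
design regression. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Deville and Till\'e(2004)]{cube}
J.-C. Deville and Y.~Till\'e. Efficient balanced sampling: The cube method.
\emph{Biometrika}, 91(4), 2004.

\bibitem[Lahiri(1951)]{lahiri}
D.~B. Lahiri. A method of sample selection providing unbiased ratio estimates.
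\emph{Bulletin of the International Statistical Institute}, 33, 1951.

\bibitem[Maalouf et~al.(2019)]{mjf}
A.~Maalouf, I.~Jubran, and D.~Feldman. Fast and accurate least-mean-squares
solvers. In \emph{NeurIPS}, 2019.

\bibitem[Niu et~al.(2026)]{niu}
C.~Niu, S.~Garg, M.~Derezi\'nski, and Z.~Liao. Debiasing random oblique
projections for subsampled OLS and fast CUR in high dimensions.
arXiv:2605.24955, 2026.

\bibitem[Rhee et~al.(2026)]{rhee}
K.~Rhee, H.~Byun, and J.~Seo. Contact geometry and covariance deficits in
volume-sampled least squares. arXiv:2608.26877, 2026.

\bibitem[Royall and Herson(1973)]{royall}
R.~M. Royall and J.~Herson. Robust estimation in finite populations I.
\emph{Journal of the American Statistical Association}, 68, 1973.

\bibitem[Tang and Li(2022)]{tang}
L.~Tang and H.~Li. Subsampling for tensor least squares: Optimization and
statistical perspectives. arXiv:2211.16683, 2022.

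\bibitem[Zhang(2026)]{zhang}
G.~Zhang. Exact recovery thresholds for weighted data selection in
vector-valued linear regression. arXiv:2608.30254, 2026.
\end{thebibliography}

\end{document}
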